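\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbb{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Nonparametric regression with partially modified ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beknazaryan and Sang showed that $l_1$ and squared $l_2$ penalized deep ReLU networks nearly attain the minimax rate $n^{-2\beta/(2\beta+d)}$ when all weight matrices but the last are soft-thresholded. We determine how much of this modification can be removed. At unrestricted width, only the first and the last matrix may be left unmodified. One unmodified inner matrix limits the rate to $n^{-2\beta/(4\beta+d)}$ for every choice of the tuning parameter. This exponent is sharp, although the same regularizer is nearly minimax when used as a constraint. Two adjacent unmodified matrices cause inconsistency. We also find the exponents for finite widths. Finally, a convex penalty on one inner matrix limits the rate to $n^{-1/2}$, whichever monotone coordinate-wise penalties are placed on the other matrices, and this is sharp as well.

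\vskip.2cm\noindent{\bf Keywords}: convex penalties, lower bounds, neural networks, nonparametric regression
\end{abstract}

\section{Introduction}

Suppose that a $\beta$-smooth function $g_0$ of $d$ variables is to be estimated from noisy observations $(\bX_i,Y_i)$, $i=1,\dots,n$. Given a class $\mathcal G$ of neural networks and a measure $|g|$ of the size of their weights, one can use the constrained estimator
\begin{equation}\label{con}
\bar g_r\in\argmin_{g\in\mathcal G,\ |g|\le r}\ \frac1n\sum_{i=1}^n(Y_i-g(\bX_i))^2
\end{equation}
or the penalized estimator
\begin{equation}\label{pen}
\hat g_\lambda\in\argmin_{g\in\mathcal G}\bigg[\frac1n\sum_{i=1}^n(Y_i-g(\bX_i))^2+\lambda|g|\bigg].
\end{equation}
The benchmark for both is the minimax rate $n^{-2\beta/(2\beta+d)}$ of \cite{St}.

Deep ReLU networks reach this rate, up to logarithmic factors, under a sparsity constraint \cite{SH}, under the non-convex clipped $l_1$ penalty \cite{OK}, and without regularization if their size is tuned \cite{KL}. In the last setting the logarithmic factors have been removed \cite{OB,Na}. For convex penalties, bounds of order $n^{-1/2}$ are given in \cite{TXL}. Nearly minimax rates are known for special architectures, such as shallow networks with $\beta<(d+3)/2$ \cite{YZ} and parallel networks \cite{ZW}.

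Beknazaryan and Sang \cite{BS} obtained the minimax rate, up to a factor $\log^7n$, for fully connected networks with the $l_1$ or the squared $l_2$ penalty. They pass the weight matrices through a soft-thresholding function $\alpha$. The price is that a weight lying in the interval where $\alpha$ vanishes receives no gradient from the data, so one would like to modify as few matrices as possible. In \cite{BS} exactly one matrix, the last, is left as it is. Two questions arise:

(i) which of the other matrices can be left unmodified?

(ii) if some matrix cannot, can a different treatment of the remaining ones make up for it?

\noindent One might expect a single unmodified matrix among $\log n$ to be harmless, since its two neighbours already force it to be small. For the constrained estimator \eqref{con} this turns out to be right. We show that it is wrong for the penalized estimator \eqref{pen}, even if $\lambda$ is chosen with knowledge of the data and of $g_0$. The rate depends on the length of the longest run of unmodified matrices, and not monotonically. For $\beta=d$ and the architecture of \cite{BS}, leaving $0$, $1$, $2$ or $3$ consecutive matrices in the middle of the network unmodified gives, up to logarithmic factors, the best-tuned rates
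$$n^{-2/3},\qquad n^{-8/15},\qquad n^{-2/3},\qquad n^{-1/3}.$$
At unrestricted width they become $n^{-2/3}$, $n^{-2/5}$, $1$ and $1$. As for (ii), at unrestricted width the other layers can make up for one unmodified inner matrix if and only if $\beta\le d/2$.

It is known that weight penalties on deep networks induce non-convex penalties on functions \cite{J,OP}, and that the regularization path of a deep linear network can jump \cite{ZU}. Our lower bounds come from a jump which passes over all the good estimators. In sparse linear regression, an $n^{-1/2}$ barrier for coordinate-wise penalties was proved in \cite{ZWJ}. That result concerns bad local minima, whereas ours concern global minimizers.

\textit{Notation.} For a matrix $W$, $\|W\|_q$ is the $l_q$ norm of its entries and $\|W\|_0$ is the number of nonzero entries. For a function $g$ on $[0,1]^d$, $\|g\|_\infty$ is the supremum norm and $\|g\|$ is the $L_2$ norm for the design distribution $P_\bX$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. We write $\mathcal N(\delta,\mathcal F)$ for the $\delta$-covering number in $\|\cdot\|_\infty$, and $a\wedge b=\min\{a,b\}$.

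\section{Partially modified ReLU networks}

Let $\rho(x)=\max\{x,0\}$ and $\alpha(x)=\operatorname{sign}(x)\rho(|x|-1)$, both acting entry-wise. An \emph{ordinary network} of depth $L$ and width at most $p\in\mathbb N\cup\{\infty\}$ is given by
\begin{equation}\label{net}
g(\bx)=W_L\cdot\rho\cdot W_{L-1}\cdot\ldots\cdot\rho\cdot W_0\cdot(\bx,1),\qquad \bx\in[0,1]^d,
\end{equation}
where $W_i\in\mathbb R^{p_{i+1}\times p_i}$ maps layer $i$ to layer $i+1$. Here $p_0=d+1$, $p_{L+1}=1$, and $p_1,\dots,p_L$ are integers not exceeding $p$. The constant input provides the shifts. It is not written in \cite{BS}, but it is needed there too, since otherwise all networks vanish at the origin.

Fix a set $S\subset\{0,\dots,L\}$ of \emph{unmodified} indices and $q\in\{1,2\}$. A \emph{partially modified network} with parameters $V_0,\dots,V_L$ is the network \eqref{net} with
$$W_i=\begin{cases}V_i,& i\in S,\\ \alpha(V_i),& i\notin S,\end{cases}\qquad\text{and its cost is}\qquad |g|:=\sum_{i=0}^L\|V_i\|_q^q.$$
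Thus a nonzero entry $w$ of $W_i$ costs $|w|^q$ if $i\in S$ and $(1+|w|)^q$ otherwise, while a zero entry can be had for free. Let $\mathcal G=\mathcal G(L,p,S,F)$ be the set of such networks with $\|g\|_\infty\le F$. The networks of \cite{BS} correspond to $S=\{L\}$.

\begin{definition}
The type $\kappa$ of $S$ is $0$ if $S\subset\{0,L\}$. Otherwise it is the largest $k\in\{1,2,3\}$ such that $S$ contains $k$ consecutive integers.
\end{definition}

\section{Main results}

We observe $n$ iid copies of $(\bX,Y)$, where $Y=g_0(\bX)+\epsilon$, $\bX\sim P_\bX$ takes values in $[0,1]^d$, and $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $\bX$. The function $g_0$ lies in the H\"older ball $\mathcal C_d^\beta(F)$ of \cite{SH,BS}. That is, with $\beta'=\lceil\beta\rceil-1$, the supremum norms of its derivatives of order at most $\beta'$ and the $(\beta-\beta')$-H\"older constants of those of order $\beta'$ sum to at most $F$. The bound of \cite{BS} is uniform in $g_0$ and $P_\bX$, so we consider
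$$R_n(\hat g):=\sup_{P_\bX}\ \sup_{g_0\in\mathcal C_d^\beta(F)}\EX\|\hat g-g_0\|^2 .$$
To avoid questions of existence, a \emph{minimizer} is any network whose objective is within $1/n$ of the infimum. Estimators are arbitrary measurable selections of minimizers. A \emph{grid design} is the uniform distribution on $\Gamma_K=\{0,1/K,\dots,(K-1)/K\}^d$.

Put $N=n^{d/(2\beta+d)}$, so that the minimax rate is $N/n$. We assume that
\begin{equation}\label{arch}
c_1\ln n\le L\le c_2\ln n\qquad\text{and}\qquad N\le p\le\infty
\end{equation}
for some fixed $c_1,c_2>0$. This includes the architecture of \cite{BS}, in which $p\asymp N$. Fix also $\eta\in(0,1/2]$. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n\ge n_0$. The numbers $c,C,n_0$ depend only on $\beta,d,F,\sigma,c_1,c_2,\eta$. Define $\lambda_*$ and $\psi_n$ by
$$\renewcommand{\arraystretch}{1.5}
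\begin{array}{c|cccc}
 &\kappa=0&\kappa=1&\kappa=2&\kappa=3\\ \hline
\lambda_*&1/n&(p\wedge\sqrt n)/n&(p\wedge n)/n&(p^2\wedge n)/n\\
\psi_n&n^{-2\beta/(2\beta+d)}&\lambda_*^{4\beta/(4\beta+d)}&\lambda_*&\lambda_*
\end{array}$$

\begin{theorem}\label{main}
Assume \eqref{arch}, and let $S$ have type $\kappa$.

{\rm(i)} If $\kappa\ge1$, there are a grid design and $g_0\in\mathcal C_d^\beta(F)$ such that, with probability at least $1/2$,
$$\|\hat g_\lambda-g_0\|^2\ge c\,\psi_n\ln^{-8}n\qquad\text{for all $\lambda\ge0$ and all minimizers $\hat g_\lambda$ of \eqref{pen}.}$$
The logarithmic factor can be omitted if $\kappa=3$, or if $\kappa=2$ and $p\ge n$.

{\rm(ii)} If $S$ contains $\kappa$ consecutive integers from $[\eta L,L-2]$, which is no restriction for $\kappa=0$, then
$$R_n(\hat g_\lambda)\le C\,\psi_n\ln^6n\qquad\text{for }\lambda=\lambda_*\ln^4n.$$
\end{theorem}

Hence, for $p=\infty$, some tuning is minimax up to logarithmic factors if and only if $S\subset\{0,L\}$. For $\kappa=1$ and $p\ge\sqrt n$ we have $\psi_n=n^{-2\beta/(4\beta+d)}$. At every width allowed by \eqref{arch}, types $1$ and $3$ lose a power of $n$.

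The intuition for $\kappa=1$ and $p=\infty$ is that a cost $r$ buys about $r^2$ parameters. Fitting all of the noise then costs only $\sqrt n$, and preventing it requires $\lambda\gtrsim n^{-1/2}$. At that price the estimator buys too few parameters for the signal. The next theorem confirms that the loss is due to the linear dependence of \eqref{pen} on $|g|$.

\begin{theorem}\label{constr}
Assume \eqref{arch}, $\kappa=1$ and $S\cap[\eta L,L-2]\ne\emptyset$. For $r=C_0\sqrt N$ with a suitable constant $C_0$, the estimator \eqref{con} satisfies
$$R_n(\bar g_r)\le Cn^{-2\beta/(2\beta+d)}\ln^2n.$$
If $\lambda|g|$ in \eqref{pen} is replaced by the convex penalty $n^{-1}(\ln^3n)|g|^2$, then $R_n\le Cn^{-2\beta/(2\beta+d)}\ln^3n$.
\end{theorem}

To answer question (ii) of the Introduction, consider ordinary networks of unrestricted width and the objective
\begin{equation}\label{gen}
\|Y-g\|_n^2+J(g),\qquad J(g)=\sum_{i=0}^L\sum_{j,k}\phi_i\big(|(W_i)_{jk}|\big).
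\end{equation}
The functions $\phi_i:[0,\infty)\to[0,\infty]$ are nondecreasing, vanish at $0$, and may depend on $n$. This covers the $l_0$ and clipped $l_1$ penalties, as well as bounds on the weights. It also covers arbitrary odd continuous modifiers $\alpha_i$ with layer-wise tuning parameters $\lambda_i>0$: the function $\phi_i(w)=\lambda_i\inf\{|v|^q:\alpha_i(v)=w\}$ is nondecreasing by the intermediate value theorem. An unmodified matrix has a convex $\phi_i$.

\begin{theorem}\label{univ}
Let $L\ge49$ be arbitrary. Suppose either that $\phi_\ell$ is convex for some $1\le\ell\le L-1$, and put $\chi_n=n^{-1/2}$, or that two consecutive $\phi_i$ are convex, and put $\chi_n=n^{-22/(L-5)}$.

{\rm(i)} Every estimator that minimizes \eqref{gen} subject to $\|g\|_\infty\le F$ has $R_n\ge c\chi_n$.

{\rm(ii)} If the restriction $\|g\|_\infty\le F$ is dropped, there are a grid design and a constant function $g_0\in\mathcal C_d^\beta(F)$ such that, with probability at least $3/4$, $\|\hat g-g_0\|^2\ge c\chi_n/\ln n$ simultaneously for all such $J$ and all minimizers $\hat g$.

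{\rm(iii)} Assume \eqref{arch} and $S=\{\ell\}$, where $1\le\ell\le L-1$. Replace $\lambda|g|$ in \eqref{pen} by $\sum_i\lambda_i\|V_i\|_q^q$, with $\lambda_{\ell\pm1}=n^{-1/2}\ln^3n$ and $\lambda_i=n^{-1}\ln^3n$ for the other $i$. Then
$$R_n\le C\big(n^{-2\beta/(2\beta+d)}+n^{-1/2}\big)\ln^4n.$$
\end{theorem}

Thus, at logarithmic depth and unrestricted width, the best exponent compatible with a convex penalty on one inner matrix is $\min\{1/2,\,2\beta/(2\beta+d)\}$. Convex penalties on two adjacent matrices exclude uniform consistency.

\section{Proofs}

The argument has five parts:
\begin{itemize}
\item Subsection 4.1 bounds the entropy of the networks of a given cost;
\item Subsection 4.2 constructs networks that keep a table of labels or of Taylor coefficients in a single matrix;
\item Subsection 4.3 derives all upper bounds from an oracle inequality;
\item Subsection 4.4 proves Theorem \ref{main}(i);
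\item Subsection 4.5 passes to general penalties by means of Kronecker products.
\end{itemize}
We repeatedly use homogeneity: multiplying one matrix in \eqref{net} by $t>0$ multiplies $g$ by $t$.

\subsection{Entropy bounds}

By \cite[Lemma 5]{SH}, the ordinary networks with given $p_0,\dots,p_{L+1}$ and at most $s$ nonzero weights, all in $[-1,1]$, satisfy
$$\ln\mathcal N(\delta,\cdot)\le(s+1)\ln\Big(2\delta^{-1}(L+1)\prod_{i}(p_i+1)^2\Big).$$
A hidden neuron with no nonzero incoming weight, or with no nonzero outgoing weight, can be deleted without changing the function. We call the repeated deletion of such neurons \emph{pruning}. After pruning, each hidden layer has at most $s$ neurons. So, by homogeneity, if $L\le c_2\ln n$ and $s\le n^3$, the networks of any width with at most $s$ nonzero weights, all in $[-n^3,n^3]$, satisfy
\begin{equation}\label{sparse}
\ln\mathcal N(1/n,\cdot)\le C(s+1)\ln^2n.
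\end{equation}
Put $E(r)=\ln\mathcal N(1/n,\{g\in\mathcal G:|g|\le r\})$.

\begin{lemma}\label{ent}
Assume \eqref{arch}.

{\rm(a)} If $\lambda_*<1$ and $1\le r\le2/\lambda_*$, then $E(r)\le Cn\lambda_*r\ln^3n$.

{\rm(b)} If $\kappa=1$ and $1\le r\le n$, then $E(r)\le Cr^2\ln^2n$.

{\rm(c)} If $g\in\mathcal G$ and $\|g\|_\infty\ge1/n$, then $|g|\ge cL$.
\end{lemma}

\begin{proof}
Let $|g|\le r$ and $s_i=\|W_i\|_0$. All weights are bounded by $r$, and $\sum_{i\notin S}s_i\le r$. After pruning, hidden layer $i$ has at most $s_{i-1}\wedge s_i\wedge p$ neurons. We bound the number of entries of each unmodified matrix by the product of the sizes of the two layers it connects.

If $\kappa\le1$, the neighbours of an unmodified $W_i$ are modified. It therefore has at most $(d+1)s_1$ entries if $i=0$, at most $s_{L-1}$ if $i=L$, and at most $s_{i-1}(s_{i+1}\wedge p)$ otherwise. If $\kappa=2$, one of the two layers is the input, the output, or adjacent to a modified matrix, and the other has at most $p$ neurons. Summing over $i$, the pruned network has at most
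$$Cr,\qquad Cr(r\wedge p),\qquad Crp,\qquad CLp^2$$
nonzero weights for $\kappa=0,1,2,3$, respectively. Now (a) and (b) follow from \eqref{sparse}. For (a) with $\kappa=1$, note that $r\le2/\lambda_*$ implies $r\wedge p\le2(p\wedge\sqrt n)$.

For (c), we have $\|g\|_\infty\le\sqrt{d+1}\prod_i\|W_i\|_2\le\sqrt{d+1}\prod_i\|V_i\|_q$. The inequality of arithmetic and geometric means gives $|g|\ge(L+1)(n\sqrt{d+1})^{-q/(L+1)}\ge cL$.
\end{proof}

\subsection{Storing a table in one matrix}

Two hidden layers of sizes $a$ and $b$ can store of the order of $ab$ numbers. This is well known in memorization \cite{H,YSJ} and in approximation \cite{SYZ,KL}. We need versions that control the position of the dense matrix and the cost of all the others. Both use
$$H(y,u):=\rho(u+y)-2\rho(u)+\rho(u-y)=\rho(|y|-|u|).$$
For $y\in[0,1]$ and integer $u$ we have $H(y,u)=y\,\one(u=0)$.

We say that an ordinary network has an \emph{$(a,b)$-table at $\ell$} if its matrices with indices $\ell-1,\ell,\ell+1$ have $l_1$ norms at most $1$ and have at most $Ca$, $Cab$, $Cb$ nonzero entries, respectively. In a partially modified network these three matrices cost at most
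\begin{equation}\label{cost}
C\big(1+a\,\one(\ell-1\notin S)+ab\,\one(\ell\notin S)+b\,\one(\ell+1\notin S)\big).
\end{equation}

\begin{lemma}\label{mem}
Let $L\ge49$, $1\le\ell\le L-1$ and $m=\lceil n^{22/(L-5)}\rceil$. Let $a,b,K$ be positive integers with $K^d\le ab\le4n$. For every $y:\Gamma_K\to[0,1]$ there are $B\ge n^2$ and an ordinary network $f$ of depth $L$, with weights in $[-1,1]$ and an $(a,b)$-table at $\ell$, such that
$$0\le f\le B\ \text{ on }[0,1]^d\qquad\text{and}\qquad f=By\ \text{ on }\Gamma_K.$$
Each matrix outside the table has at most $Cm$ nonzero entries, and the width is at most $\max\{3a,3b,2m\}$.
\end{lemma}

\begin{proof}
The linear function $t(\bx)=\sum_{i=1}^dK^ix_i$ maps $\Gamma_K$ bijectively onto $\{0,\dots,K^d-1\}$. We regard $y$ as a function of $t$ and extend it by zero to larger integers. Let $u,y_0,\dots,y_{b-1}$ be the continuous piecewise linear functions with knots $ib$ and $ib+b-1$, $0\le i<a$, that are constant to the left and to the right of $[0,ab-1]$ and satisfy
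$$u(t)=t-ib,\qquad y_j(t)=y(ib+j)\qquad\text{for }t\in[ib,ib+b-1].$$
Put $f_0=\sum_{j<b}H(y_j,u-j)$. Then $f_0=y$ on $\Gamma_K$. Since $0\le y_j\le1$ everywhere, we also have $0\le f_0\le\sum_j\rho(1-|u-j|)\le1$.

The functions $u$ and $y_j$ are linear combinations of $1$ and of the functions $\rho(t-t')$, where $t'$ is a knot. So $f_0$ is computed from $(t/K^d,1)$ by three matrices, with hidden layers of sizes at most $2a+1$ and $3b$. They have at most $Ca$, $Cab$ and $Cb$ entries, each bounded by $Cn$. Divide each of them by $n^3$ and place them at $\ell-1,\ell,\ell+1$. The map $(\bx,1)\mapsto(t/K^d,1)$ has entries in $[0,1]$. We take it as matrix $0$ if $\ell\ge2$, and absorb it into the first matrix of the table if $\ell=1$.

At least $L-3$ indices remain, and they form at most two intervals. Hence they contain at least $(L-5)/2$ disjoint pairs of consecutive indices. At these positions the signal consists of one or two nonnegative numbers. In each pair, let the first matrix make $m$ copies of the signal and the second add them up. Unpaired matrices are identities. The network computes $Bf_0$ with $B\ge n^{-9}m^{(L-5)/2}\ge n^2$.
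\end{proof}

\begin{lemma}\label{app}
Assume \eqref{arch} and $\eta L\le\ell\le L-2$. There is a constant $c_3\in(0,1]$ such that the following holds for all positive integers $a,b\le c_3p$ with $ab\le4n$. For every $P_\bX$ and $g_0\in\mathcal C_d^\beta(F)$ there is an ordinary network $f$ of depth $L$ and width at most $p$, with an $(a,b)$-table at $\ell$, such that $\|f\|_\infty\le F$ and
$$\|f-g_0\|^2\le C\big((ab)^{-2\beta/d}+1/n\big).$$
Each matrix outside the table has at most $C\ln n$ nonzero entries, all bounded by $C$.
\end{lemma}

\begin{proof}
\emph{Step 1: monomials.} We follow \cite{Y}. Let $T(v)=1-|2v-1|$ on $[0,1]$, and let $T^s$ be its iterates. For a fixed integer $\nu$, the values $T(v),\dots,T^\nu(v)$ are linear combinations of $\rho(v-i2^{-\nu})$, $0\le i<2^\nu$. So $O(\ln n)$ iterates can be computed and carried along by $O(1+\nu^{-1}\ln n)$ layers. Each layer has at most $C_\nu\ln n$ nonzero weights, bounded by a constant $C_\nu$. We have
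$$v^2=v-\sum_{s\ge1}4^{-s}T^s(v),\qquad vv'=2\Big(\frac{v+v'}2\Big)^2-\frac{v^2+v'^2}2 .$$
Truncate the series after $O(\ln n)$ terms and clip each product to $[0,1]$. Fewer than $\lceil\beta\rceil$ successive multiplications then give $z_\gamma\in[0,1]$ with $|z_\gamma-\bx^\gamma|\le1/n$ for all multi-indices $|\gamma|<\beta$, where $z_0=1$.

\emph{Step 2: addresses.} Let $h=\lfloor(\lfloor\log_2a\rfloor+\lfloor\log_2b\rfloor)/d\rfloor$ and $v_i=(x_i+\zeta)/2$, where $\zeta\in[0,1]$. Compute the numbers
$$1\wedge\rho\big(n^2(T^s(v_i)-1/2)\big),\qquad 1\le i\le d,\quad0\le s<h.$$
Call $\bx$ good if $|T^s(v_i)-1/2|>n^{-2}$ for all these $i,s$. For good $\bx$ the numbers are bits, and they determine the dyadic interval of length $2^{-h}$ containing each $v_i$. Since $T$ preserves Lebesgue measure, a uniformly random $\zeta$ makes any given $\bx$ good with probability at least $1-4dh/n^2$. We can therefore fix $\zeta$ so that the good set has $P_\bX$-probability at least $1-1/n$.

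Split the bits into two groups, of sizes at most $\lfloor\log_2a\rfloor$ and $\lfloor\log_2b\rfloor$, and read them as binary expansions of integers $u_1<a$ and $u_2<b$. The good points with $(u_1,u_2)=(i,j)$ form a cell of diameter at most $C(ab)^{-1/d}$. Take for $\nu$ a sufficiently large constant and insert identity layers. Then $u_1$, $u_2$ and the $z_\gamma$ are the neurons of layer $\ell-1$.

\emph{Step 3: the table.} Let $\sum_{|\gamma|<\beta}P_{ij\gamma}\bx^\gamma$ be the Taylor polynomial of $g_0$ at a point of cell $(i,j)$, or zero if that cell is empty. There is a constant $D$ with $\sum_\gamma|P_{ij\gamma}|\le D$. Put
$$y_j=\frac12+\frac1{2D}\sum_{i<a}\sum_\gamma P_{ij\gamma}H(z_\gamma,u_1-i),\qquad\tilde f=2D\sum_{j<b}H(y_j,u_2-j)-D.$$
On the good set, $y_j\in[0,1]$ and $\tilde f=\sum_\gamma P_{u_1u_2\gamma}z_\gamma$. Thus $|\tilde f-g_0|\le C((ab)^{-\beta/d}+1/n)$ there.

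Layer $\ell$ consists of $u_2$, $1$ and the ReLUs in the first formula. Layer $\ell+1$ consists of $1$ and the ReLUs in the second. Layer $\ell+2\le L$ is used to form
$$f=\rho(\tilde f+F)-\rho(\tilde f-F)-F,$$
and any further hidden layers are copies of it. This gives the bounds on $\|f\|_\infty$, on the error and on the numbers of nonzero entries. The width is at most $C\max\{a,b,\ln n\}$, which is at most $p$ if $c_3$ is small.

Only the three matrices of the table and the matrix containing the factor $n^2$ have entries not bounded by a constant. Divide these four by $n^3$, and multiply the other $L-3$ by $n^{12/(L-3)}\le C$. This leaves $f$ unchanged and gives the remaining claims.
\end{proof}

\subsection{Oracle inequality and upper bounds}

The next lemma is a standard complexity regularization bound in the spirit of \cite{B}. Its proof is in the Appendix.

\begin{lemma}\label{oracle}
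Let $\mathcal F$ be a set of networks bounded by $F$ that contains the zero network, and let $J\ge0$ with $J(0)=0$. There is $c_0=c_0(\sigma,F)>0$ such that, if $A\ge1$ and
$$\ln\mathcal N(1/n,\{g\in\mathcal F:J(g)\le t\})\le c_0nt+A\qquad\text{for }0<t\le\ln n,$$
then any estimator $\hat g$ minimizing $\|Y-g\|_n^2+J(g)$ over $\mathcal F$ satisfies
$$\EX\|\hat g-g_0\|^2\le2\inf_{g\in\mathcal F}\big[\|g-g_0\|^2+J(g)\big]+CA/n.$$
\end{lemma}

\textit{\textbf{Proof of Theorem \ref{main}(ii)}.}
If $\lambda_*=1$, the claim follows from $R_n\le4F^2$. Otherwise Lemma \ref{ent}(a), applied with $r=\max\{1,t/\lambda\}$, gives
$$E(t/\lambda)\le Cnt/\ln n+Cn\lambda_*\ln^3n\qquad\text{for }t\le\ln n.$$
So Lemma \ref{oracle} applies with $A=Cn\lambda_*\ln^3n$. The network $f$ of Lemma \ref{app} costs at most $C\ln^2n$ plus \eqref{cost}. We choose its parameters as follows.
\begin{itemize}
\item For $\kappa=0$, take $\ell=L-2$ and $a=b=\lceil\sqrt N\rceil$. Then $|f|\le CN$.
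\item For $\kappa=1$, take $\ell\in S$ and $a=b=\lceil\lambda_*^{-d/(4\beta+d)}\rceil$. Then $|f|\le C(a+\ln^2n)$. Here $a\le\lceil\sqrt N\rceil\le c_3p$, because $\lambda_*\ge\sqrt N/n$.
\item For $\kappa\in\{2,3\}$, take $\ell$ with $\ell,\ell+1\in S$, and take $a=1$, $b=\lfloor c_3N\rfloor$. Then $|f|\le C\ln^2n$.
\end{itemize}
By assumption $\ell$ can be chosen in $[\eta L,L-2]$. Since $N/n\le\psi_n$ and $\lambda_*\le\psi_n$, in each case $\|f-g_0\|^2+\lambda|f|+A/n\le C\psi_n\ln^6n$. \qed

\medskip
\textit{\textbf{Proof of Theorem \ref{constr}}.}
Lemma \ref{app}, with $\ell\in S$ and $a=b=\lceil\sqrt N\rceil$, gives $f$ with $|f|\le C_0\sqrt N$ and $\|f-g_0\|^2\le CN/n$. For the first claim apply Lemma \ref{oracle} to $\{g\in\mathcal G:|g|\le C_0\sqrt N\}$ with $J=0$. By Lemma \ref{ent}(b) we may take $A=CN\ln^2n$. For the squared penalty, the same lemma bounds the entropy of $\{J\le t\}$ by $Cnt/\ln n+C\ln^2n$, and $J(f)\le C(N/n)\ln^3n$. \qed

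\medskip
\textit{\textbf{Proof of Theorem \ref{univ}(iii)}.}
Consider a network with penalty at most $t\le\ln n$. Its weights are bounded by $n$. As in Lemma \ref{ent}, after pruning it has at most
$$\frac{nt}{\ln^3n}+\Big(\frac{t\sqrt n}{\ln^3n}\Big)^2\le\frac{2nt}{\ln^3n}$$
nonzero weights. By \eqref{sparse}, Lemma \ref{oracle} applies with $A=C\ln^2n$. Choose $\ell'\in\{L-2,L-7\}$ with $|\ell'-\ell|\ge3$, and use Lemma \ref{app} at $\ell'$ with $a=b=\lceil\sqrt N\rceil$. The matrices $W_{\ell\pm1}$ lie outside the table, so the penalty is at most $C(N/n)\ln^3n+Cn^{-1/2}\ln^4n$. The squared error is at most $CN/n$. \qed

\subsection{Lower bounds for a common tuning parameter}

Let $G(g)=\|Y\|_n^2-\|Y-g\|_n^2=2\langle Y,g\rangle_n-\|g\|_n^2$. A minimizer $\hat g$ for a penalty $J$ satisfies
\begin{equation}\label{opt}
G(\hat g)-J(\hat g)\ge G(g)-J(g)-1/n\qquad\text{for every admissible }g.
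\end{equation}

\begin{lemma}\label{noise}
Let $P_\bX$ be uniform on $\Gamma_K$, where $\ln n\le M:=K^d\le n$, and put $\Delta=M/n$. There are constants $c_4,C_1$, with $\tau:=\sqrt{c_4\Delta}\le F$, such that for any $g_0$ with $0\le g_0\le\sqrt\Delta$ the following hold together with probability at least $3/4$:

{\rm(a)} $\|g\|_n^2\le3\|g\|^2\ln n$ for all functions $g$;

{\rm(b)} $G(g)\le C_1\sqrt\Delta\,\|g\|$ for all functions $g$;

{\rm(c)} $G(\tau y)\ge c_4\Delta$ for some $y:\Gamma_K\to\{0,1\}$.
\end{lemma}

\begin{proof}
For $\bx\in\Gamma_K$, let $n_\bx$ be the number of observations at $\bx$ and let $Z_\bx$ be the sum of their responses. Since $\EX n_\bx=n/M\ge1$, Chernoff's bound gives $\max_\bx n_\bx\le3(n/M)\ln n$ with probability at least $1-1/n$. This yields (a).

Next, $\EX\sum_\bx Z_\bx^2\le n\EX Y^2+n^2\|g_0\|^2/M\le(\sigma^2+2)n$. By Markov's inequality, $\sum_\bx Z_\bx^2\le Cn$ with probability at least $7/8$. Then (b) follows from $G(g)\le\frac2n\sum_\bx Z_\bx g(\bx)$ and the Cauchy--Schwarz inequality.

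By H\"older's inequality, $\EX\sqrt{n_\bx}\ge(\EX n_\bx)^{3/2}(\EX n_\bx^2)^{-1/2}\ge\sqrt{n/(2M)}$. Since $g_0\ge0$, the sum $\Sigma=\sum_\bx\rho(Z_\bx)$ therefore has mean at least $c\sqrt{nM}$. Replacing $(\bX_i,Y_i)$ by $(\bX_i',Y_i')$ changes $\Sigma$ by at most $|Y_i|+|Y_i'|$, so its variance is at most $Cn$ by the Efron--Stein inequality. For small $c_4$ it follows that $\Sigma\ge n\tau$ with probability at least $1-C/M$. With $y(\bx)=\one(Z_\bx>0)$ we get $G(\tau y)\ge2\tau\Sigma/n-\tau^2\ge\tau^2$.
\end{proof}

\textit{\textbf{Proof of Theorem \ref{main}(i)}.}
Put $k=p\wedge\sqrt n$ and use the grid with $K=\lfloor(k/4)^{2/d}\rfloor$. Then $M\le k^2/16$ and $\Delta\asymp k^2/n$. We have $\psi_n\le k^2/n$; for $\kappa=1$ this is equivalent to $k\ge\sqrt N$. We work on the event of Lemma \ref{noise}.

\emph{Step 1: the cost of fitting the noise.} Choose $\ell\in S\cap[1,L-1]$ and $a,b$ as follows.
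\begin{itemize}
\item For $\kappa=1$, take any such $\ell$ and $a=b=\lceil\sqrt M\rceil$.
\item For $\kappa=2$, take $\ell$ with a neighbour in $S$. If this neighbour is $\ell-1$, let $a=\lfloor(p\wedge n)/3\rfloor$ and $b=\lceil M/a\rceil$. If it is $\ell+1$, exchange $a$ and $b$.
\item For $\kappa=3$, take $\ell$ with $\ell\pm1\in S$ and $a=b=\lceil\sqrt M\rceil$.
\end{itemize}
In each case $M\le ab\le4n$ and $3a,3b\le p$. The quantity \eqref{cost} is at most $Ck$, $Ck^2/(p\wedge n)$ and $C$, respectively. Each of these is of order $\Delta/\lambda_*$, and $\Delta/\lambda_*\ge c$.

Apply Lemma \ref{mem} to the labels $y$ of Lemma \ref{noise}(c), noting that $m\le C$ by \eqref{arch}. Multiplying the last matrix by $\tau/B$ gives $g^*\in\mathcal G$ with
\begin{equation}\label{star}
G(g^*)\ge c_4\Delta,\qquad|g^*|\le C(L+\Delta/\lambda_*)\le CL\Delta/\lambda_*.
\end{equation}

\emph{Step 2: an accurate minimizer requires a large $\lambda$.} Let $c_5\le1/2$ be a constant. Suppose that $\theta$ and $g_0$ satisfy
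$$n^{-1/2}\le\theta\le\Big(1\wedge\frac{c_4}{8C_1}\Big)\sqrt\Delta,\qquad0\le g_0\le\theta,\qquad\|g_0\|\ge2c_5\theta.$$
Assume that, for some $\lambda\ge0$, a minimizer $\hat g$ has
\begin{equation}\label{acc}
\|\hat g-g_0\|<c_5\theta.
\end{equation}
We shall choose $\theta$, $c_5$ and $g_0$ so that this is impossible. From \eqref{acc} we get $1/n\le\|\hat g\|\le2\theta$. Hence $G(\hat g)\le2C_1\theta\sqrt\Delta\le c_4\Delta/4$ by Lemma \ref{noise}(b). Taking $g=g^*$ in \eqref{opt} gives $\lambda|g^*|\ge c_4\Delta/2$, and so $\lambda\ge c\lambda_*/L$ by \eqref{star}. Taking $g=0$ in \eqref{opt} and using Lemma \ref{ent}(c), we find that $r=|\hat g|$ satisfies
\begin{equation}\label{two}
r\ge cL,\qquad c\lambda_*r/L\le G(\hat g)+1/n\le C\theta\sqrt\Delta .
\end{equation}

If $\kappa=3$, or if $\kappa=2$ and $p\ge n$, then $\psi_n=\lambda_*\asymp\Delta$, and \eqref{two} forces $\theta\ge c\sqrt\Delta$. So \eqref{acc} is impossible when $\theta$ is a small constant multiple of $\sqrt\Delta$, $g_0\equiv\theta$ and $c_5=1/2$. This settles these cases, with no logarithmic factor.

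\emph{Step 3: a large $\lambda$ forces a small network.} In the remaining cases $\lambda_*<1$, and we take $\theta^2=\psi_n\ln^{-8}n$. Then \eqref{two} gives $1\le r\le1/\lambda_*$. Conditionally on the design, apply the Gaussian tail bound to each element of the nets of Lemma \ref{ent}(a), for all integers $1\le j\le2/\lambda_*$. A union bound shows that, with probability at least $1-C/n$,
$$\langle\epsilon,g\rangle_n\le C\sqrt{\lambda_*j\ln^3n}\,\big(\|g\|_n+1/n\big)+C/n\qquad\text{for all such $j$ and all }|g|\le j.$$
We add this to our event, whose probability is still at least $1/2$. We have $G(\hat g)\le\|g_0\|_n^2+2\langle\epsilon,\hat g\rangle_n$, and $\|\hat g\|_n\le C\theta\sqrt{\ln n}$ by Lemma \ref{noise}(a). With $j=\lceil r\rceil$, \eqref{two} therefore gives
$$\frac{c\lambda_*r}{\ln n}\le C\theta^2+C\theta\sqrt{\lambda_*r}\,\ln^2n .$$
Hence $\lambda_*r\le C\theta^2\ln^6n$, that is,
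\begin{equation}\label{r0}
r\le r_0:=\frac{C\psi_n}{\lambda_*\ln^2n},
\end{equation}
where $r_0$ does not depend on $g_0$. If $\kappa=2$, then $r_0<1$. So \eqref{acc} is impossible for $g_0\equiv\theta$ and $c_5=1/2$.

\emph{Step 4: the choice of $g_0$ for $\kappa=1$.} Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $Q=\lfloor c\theta^{-1/\beta}\rfloor$ with $c$ small. The functions
$$\theta\sum_{\mathbf j\in\{0,\dots,Q-1\}^d}\omega_{\mathbf j}\,\varphi(Q\bx-\mathbf j),\qquad\omega_{\mathbf j}\in\{0,1\},$$
belong to $\mathcal C_d^\beta(F)$ and take values in $[0,\theta]$. We have $Q^d\le N\ln^{4d/\beta}n=o(M)$, so each bump equals $1$ on a set of $P_\bX$-measure at least $cQ^{-d}$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{T}, at least $e^{cQ^d}$ of these functions have pairwise distances at least $6c_5\theta$, for a constant $c_5$.

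On the other hand, $(\psi_n/\lambda_*)^2=\psi_n^{-d/(2\beta)}\le CQ^d$, so Lemma \ref{ent}(b) gives $E(r_0)\le CQ^d/\ln^2n$. Two of the separated functions cannot both lie within $2c_5\theta+1/n$ of the same element of a net. Therefore one of them is at distance at least $2c_5\theta$ from all of $\{g\in\mathcal G:|g|\le r_0\}$, and in particular from $0$. Take it as $g_0$. Then \eqref{r0} contradicts \eqref{acc}. \qed

\subsection{Lower bounds for general penalties}

For the penalties \eqref{gen} we have no entropy bound, and we do not know which weights are cheap. Instead we use the weights of any cheap network to build one that fits the noise. The construction extends the duplication of neurons, a familiar device in the study of weight norms (see, e.g., \cite{NTS}).

\begin{lemma}\label{kron}
Let $g$ and $f$ be ordinary networks of depth $L$. Suppose that $\|g\|_\infty\ge1/n$, that $J(g)<\infty$, and that the matrices $U_0,\dots,U_L$ of $f$ have entries in $[-1,1]$. Put $k_i=\|U_i\|_1$ if $\phi_i$ is convex and $k_i=\|U_i\|_0$ otherwise. Then, for $0\le t\le1/((d+1)n)$, the function $tf$ is computed by a network of depth $L$ with penalty at most $J(g)\max_ik_i$.
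\end{lemma}

\begin{proof}
Let $\overline W_i$ be the matrix of absolute values of the $i$th matrix of $g$. Since $|g(\bx)|\le\overline W_L\cdots\overline W_0(1,\dots,1)^\top$, some column $\mathbf w$ of $\overline W_0$ satisfies
$$\Pi:=\overline W_L\cdots\overline W_1\mathbf w\ge\frac1{(d+1)n}.$$
Consider the network with matrices
$$U_0\otimes\mathbf w,\quad U_1\otimes\overline W_1,\quad\dots,\quad U_L\otimes\overline W_L.$$
We have $\rho(\mathbf z\otimes\mathbf v)=\rho(\mathbf z)\otimes\mathbf v$ whenever $\mathbf v\ge0$. By induction, layer $i$ of this network is the Kronecker product of layer $i$ of $f$ with $\overline W_{i-1}\cdots\overline W_1\mathbf w$. Its output is thus $\Pi f$.

For $0\le u\le1$ we have $\phi_i(uw)\le\one(u\ne0)\phi_i(w)$, and also $\phi_i(uw)\le u\phi_i(w)$ if $\phi_i$ is convex. So the penalty of the $i$th matrix is at most $k_i$ times that of the $i$th matrix of $g$. Multiplying the last matrix by $t/\Pi\le1$ does not increase the penalty.
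\end{proof}

\textit{\textbf{Proof of Theorem \ref{univ}(i) and (ii)}.}
Use the grid with $K=\lfloor n^{1/d}\rfloor$, so that $\Delta\asymp1$. If one $\phi_\ell$ is convex, apply Lemma \ref{mem} with $a=b=\lceil\sqrt n\rceil$; here $m\le\lceil\sqrt n\rceil$ because $L\ge49$. If two consecutive ones are convex, let $\ell\in[1,L-1]$ be one of the two indices. Take $(a,b)=(n,1)$ if the other index is $\ell-1$, and $(a,b)=(1,n)$ if it is $\ell+1$. In all cases $\max_ik_i\le C/\chi_n$.

Call a network $g$ \emph{cheap} if $\|g\|_\infty\ge1/n$ and $J(g)\le c_6\chi_n$, where $c_6$ is a small constant. Suppose that a cheap network exists and that the event of Lemma \ref{noise} holds. Lemma \ref{kron} with $t=\tau/B$ gives a network $g^*$ with $\|g^*\|_\infty\le F$, $G(g^*)\ge c_4\Delta$ and $J(g^*)\le Cc_6\le c_4\Delta/4$. By \eqref{opt} and Lemma \ref{noise}(b), every minimizer, with or without the bound on $\|g\|_\infty$, then satisfies
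\begin{equation}\label{big}
G(\hat g)\ge c_4\Delta/2\qquad\text{and hence}\qquad\|\hat g\|\ge c.
\end{equation}

(i) If a cheap network exists, \eqref{big} with $g_0=0$ gives $R_n\ge c$. Otherwise let $P_\bX$ be a point mass and $g_0\equiv\theta=F\wedge\sqrt{c_6\chi_n/8}$. Then $G(g)\le\overline Y^2$ for all $g$, where $\overline Y$ is the mean response. Since $\theta\ge cn^{-1/4}$, we have $|\overline Y|\le2\theta$ with probability at least $1/2$. On this event \eqref{opt} with $g=0$ gives $J(\hat g)\le4\theta^2+1/n\le c_6\chi_n$. As $\hat g$ is not cheap, $\|\hat g\|_\infty<1/n$. So $R_n\ge\theta^2/8$.

(ii) We first show that every unconstrained minimizer satisfies
\begin{equation}\label{dbl}
J(\hat g)\le4\|\hat g\|_n^2+4/n.
\end{equation}
Duplicating all neurons of hidden layer $i$ doubles the function, and it doubles the penalties of the matrices $i-1$ and $i$ only. For the best $i$, this represents $2\hat g$ with penalty at most $(1+2/L)J(\hat g)$. Since $G(2\hat g)=2G(\hat g)-2\|\hat g\|_n^2$, \eqref{opt} gives
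$$G(\hat g)\le2\|\hat g\|_n^2+2J(\hat g)/L+1/n.$$
Together with $J(\hat g)\le G(\hat g)+1/n$, this proves \eqref{dbl}.

Now take the grid design and $g_0\equiv\theta$, where $\theta^2=c_6\chi_n/(54\ln n)$. The event of Lemma \ref{noise} does not depend on $J$. Suppose that on this event some minimizer has $\|\hat g-g_0\|\le\theta/2$. Then $1/n\le\|\hat g\|\le3\theta/2$. By \eqref{dbl} and Lemma \ref{noise}(a), $J(\hat g)\le27\theta^2\ln n+4/n\le c_6\chi_n$. Thus $\hat g$ itself is cheap, and \eqref{big} contradicts $\|\hat g\|\le3\theta/2$. \qed

\begin{remark}
The lower bounds use discrete designs, which may depend on $n$, as the uniformity in $P_\bX$ of the theorem of \cite{BS} permits. A statement about all $\lambda\ge0$ and all minimizers needs some such choice. For a continuous design, $p=\infty$ and $\lambda=0$, a good network estimator of slightly smaller depth can be turned into a minimizer by adding narrow spikes at the observations.
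\end{remark}

\begin{remark}
The lower bounds hold for all positions of the unmodified matrices. The matching upper bound in Theorem \ref{main}(ii) is proved only when a run of length $\kappa$ lies in $[\eta L,L-2]$, because Lemma \ref{app} uses earlier layers to compute the addresses and a later layer to clip the output. We have not tried to optimize the powers of $\ln n$ or the constants $22$ and $49$.
\end{remark}

\section{Appendix}

\textit{Proof of Lemma \ref{oracle}.}
Comparison with the zero network gives $J(\hat g)\le2F\|Y\|_n+1/n$. So the event $J(\hat g)>\ln n-1$ has probability at most $C/n$. On this event replace $\hat g$ by a minimizer over $\{J\le\ln n-1\}$. This changes the risk by at most $C/n$. The infimum in the lemma is at most $F^2$, so it is unaffected by the same restriction. We may therefore assume that $J\le\ln n-1$ on $\mathcal F$.

Put $\xi=1/(8(\sigma^2+F^2))$ and $\mathcal D(g)=\|Y-g\|_n^2-\|Y-g_0\|_n^2$. For a fixed $g$ bounded by $F$ and $u=g-g_0$,
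$$\EX e^{-\xi(u(\bX)^2-2\epsilon u(\bX))}\le\EX e^{-3\xi u(\bX)^2/4}\le1-\xi\|u\|^2/2,$$
where we used $e^{-z}\le1-2z/3$ for $0\le z\le1/2$. Hence
$$\EX\exp\big(\xi n[\|g-g_0\|^2/2-\mathcal D(g)]\big)\le1.$$
For integers $1\le j\le n\ln n$, let $\mathcal F_j$ be a minimal $1/n$-net of $\{J\le j/n\}$, with its elements clipped to $[-F,F]$. With $c_0=\xi/2$,
$$\EX\sum_j\sum_{g\in\mathcal F_j}\exp\big(\xi[n\|g-g_0\|^2/2-n\mathcal D(g)-j]\big)\le\sum_je^{A-\xi j/2}\le Ce^A.$$
Keep only the term in which $j=\max\{1,\lceil nJ(\hat g)\rceil\}$ and $g$ is the element of $\mathcal F_j$ closest to $\hat g$, and apply Jensen's inequality. Replacing this element by $\hat g$ changes the expected values of $\|g-g_0\|^2$ and $\mathcal D(g)$ by at most $C/n$. We obtain
$$\tfrac12\EX\|\hat g-g_0\|^2\le\EX[\mathcal D(\hat g)+J(\hat g)]+CA/n.$$
For every fixed $g\in\mathcal F$, the expectation on the right is at most $\|g-g_0\|^2+J(g)+1/n$. \qed

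\end{document}
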